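# Query Complexity of Approximate $k$-NN based Mode Estimation in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-NN mode of a set of $n$ points is the point whose $k$-th nearest neighbor is closest. We ask how many queries to a distance oracle are needed to find a point whose $k$-NN distance is within a factor $c$ of the minimum, when the data are Euclidean and the dimension is unrestricted. We answer this up to logarithmic factors for every $k\le n/4$ and all but three values of $c>1$, with exact answers or at any constant signal-to-noise ratio. The complexity is successively $n^2$, $nk+n^2/k^{2/3}$, $n^{4/3}+n^2/k$ and $n^2/k$. It changes at $c=(1+\sqrt5)/2$, $c=\sqrt{2+\sqrt2}$ and $c=2$. In general metric spaces, every factor below $2$ needs $\Omega(n^2)$ queries. We also show that if the rank $k$ may be missed by $g$, then $\widetilde O(n^2/g)$ queries suffice for every $c>1$, and this is optimal below the first threshold.

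## I. Introduction

The data point with the smallest $k$-nearest neighbor ($k$-NN) distance is a standard estimator of the mode of a density [2]. Singhal, Pirojiwala and Karamchandani [1] studied how to find it when distances are available only through a noisy oracle. Their algorithm keeps a confidence interval for each pair, so it makes $\Omega(n^2)$ queries on every dataset. Their lower bound concerns the $k$-th neighbor of one fixed point. This leaves open whether the quadratic cost is intrinsic, and whether it helps that the distances are Euclidean. The question is least clear in the setting of their experiments, where the dimension exceeds $n$ and the distance matrix need not have low rank.

We settle the question for approximation within a factor $c$. Put
$$\varphi=\tfrac{1+\sqrt5}{2}\approx1.618,\qquad \gamma=\sqrt{2+\sqrt2}\approx1.848,$$
and define $F_c(n,k)$ by Table I.

| Range | Factor | $F_c(n,k)$ | $k=n^{4/5}$ | $k=n/10$ |
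|---|---|---|---|---|
| I | $1<c<\varphi$ | $n^2$ | $n^2$ | $n^2$ |
| II | $\varphi<c<\gamma$ | $nk+n^2/k^{2/3}$ | $n^{9/5}$ | $n^2$ |
| III | $\gamma<c<2$ | $n^{4/3}+n^2/k$ | $n^{4/3}$ | $n^{4/3}$ |
| IV | $c>2$ | $n^2/k$ | $n^{6/5}$ | $n$ |

*Table I: Query complexity, up to logarithmic factors.*

Our contributions are the following. *(a)* We give an algorithm that uses $\widetilde O(F_c(n,k))$ distance estimates in every dimension, with no assumption on the data (Theorem 1). *(b)* We prove matching lower bounds for all adaptive randomized algorithms, even with an exact oracle (Theorem 3). *(c)* We show that a rank error of $g$ reduces the cost to $\widetilde O(n^2/g)$ for every $c>1$ (Theorem 2). For $g=\sqrt k$, the size of the sampling fluctuation of a neighbor count, this saves a factor $\sqrt k$, whereas uniform subsampling of neighbors saves nothing.

### A. Related work

Bandit methods for medoids [3], nearest neighbors [4] and neighbor graphs [5] preceded [1]. Our objective is also known as discrete 1-center with outliers. The factor $2$ obtained by trying random centers, which gives range IV, is folklore; Narayanan [6] discusses it and determines the deterministic trade-offs in general metrics. The matching lower bound is of the kind known for same-cluster queries [7]. Ding [8] gives sublinear algorithms that use coordinates and relax the number of covered points by an amount linear in $n$. Sublinear low-rank approximation of distance matrices [9], [10] controls an average error, which does not determine order statistics. We know of no earlier subquadratic bound for $c<2$ with a distance oracle, exact $k$ and unbounded dimension.

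We borrow several ideas. Goel, Indyk and Varadarajan [11] used near-orthogonality to beat the triangle inequality for furthest neighbors. Our counting routine combines max-norm matrix completion [12] with multilevel Monte Carlo [13]. A similar quadratic gain over sampling is known for kernel sums [14]. Our partition is a vantage-point tree [15], analyzed by a variance decrement as in correlation rounding [16].

## II. Problem Formulation

Let $\mathcal X$ consist of $n$ indexed points of $\mathbb R^m$, which may coincide. Write $|x|=m^{-1/2}\|x\|_2$ and $D(x,y)=|x-y|^2$. For $1\le k<n$, let $r_k(x)$ be the distance from $x$ to its $k$-th nearest neighbor among the other points. Let $x^\star$ minimize $r_k$, and assume $r^\star=r_k(x^\star)>0$. A point $x\in\mathcal X$ is a *$c$-approximate mode* if $r_k(x)\le c\,r^\star$.

A query $(x,y)$ returns $D(x,y)$ plus independent centered sub-Gaussian noise with parameter at most a known $\sigma\ge0$. This includes the additive-noise model of [1], and its coordinate model with random coordinates. Put
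$$\nu=1+\sigma^2/(r^\star)^4 .$$
The allowed failure probability is $\delta$. Constants may depend on $c$, and $\widetilde O$ also hides powers of $\log(n/\delta)$ and $\log\nu$. Nothing depends on $m$.

### A. Preliminaries

Let $\ell=\lceil C_0\log(n/\delta)\rceil$, where the large constant $C_0$ is chosen last, and let $\tau=\ell^{-2}$. We write $o(1)$ for quantities that vanish as $\ell\to\infty$. An event holds *w.h.p.* if it fails with probability $\mathrm{poly}(n,\ell)e^{-\Omega(\ell)}$.

**Fixing the scale.** Make each point a *hub* independently with probability $\min\{1,\ell/k\}$. W.h.p. there are $H=O(n\ell/k)$ hubs, and one is within $r^\star$ of $x^\star$. The least value $\rho$ of $r_k$ over the hubs then lies in $[r^\star,2r^\star]$.

For $i=0,1,\dots$, query each pair containing a hub $2^i$ times. W.h.p. all the averages, and hence the resulting estimates of $\rho^2$, are accurate to $e_i=\sigma\sqrt{2^{1-i}(\ell+i)}$. Stop when the estimate is at least $4e_i$, which happens once $5e_i\le\rho^2$. This determines $r^\star$ up to a constant factor with $\widetilde O(\nu n^2/k)$ queries.

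For any fixed $\varepsilon>0$ we thus have $O(1)$ guesses $r=\Theta(r^\star)$, one of which lies in $[r^\star,(1+\varepsilon)r^\star]$. We make one *run* per guess, cut off at its query bound. We return the output with the smallest estimated $k$-NN distance, at a further cost of $\widetilde O(\nu n)$. The ranges of $c$ are open, so a loss of $1+O(\varepsilon)$ is absorbed by running with a slightly smaller $c$. It therefore suffices to analyze a run in units where $r=1$ and $r^\star\le1$.

**Probes.** A *probe* averages $\widetilde O(\nu)$ queries of one pair, truncates the result at zero, and stores it as $\tilde D(x,y)$. We may regard the whole symmetric table $\tilde D$ as drawn in advance. We condition on this table, which w.h.p. satisfies $|\tilde D-D|\le\tau$ everywhere. To *read* a point is to probe its distances to all points.

If $\sum_i\alpha_i=0$, then
$$\Big|\sum_i\alpha_iv_i\Big|^2=-\sum_{i<j}\alpha_i\alpha_jD(v_i,v_j).\tag{1}$$
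So the squared distance from any data point to a convex combination of read points is known to within $O(\tau)$.

Call a pair *near* if $D\le1$ and *far* if $D>c^2$. Let $N(x,a)$ count the points $y\in\mathcal X$ with $D(x,y)\le a$, including $x$ itself. Then $N(x^\star,1)>k$. Call $x$ *good* if $N(x,c^2)>k$.

A run **halts** and outputs $x$ as soon as it reads a point $x$ with more than $k$ entries $\tilde D(x,y)\le c^2+\tau$. Such an output has $r_k(x)^2\le c^2+2\tau$. Reading any good point halts the run.

For a finite family of vectors, $\mathrm{Var}$ denotes the mean squared distance to its centroid.

## III. Algorithm

In range I we read every point. In range IV we read the hubs, since a hub near $x^\star$ is good. From now on $c$ lies in range II or III.

### A. ApproxMode

The algorithm shrinks a candidate set $R$ that always contains $x^\star$. It uses three sub-routines, described in Section III-B. Split cuts a set into almost equilateral cells. Count estimates neighbor counts. Prune either halts the run or certifies that a given set does not contain $x^\star$.

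The reason for using cells is as follows. If the common distance in a cell exceeds $1$, its members are neither near nor far from one another. A member that is not good then falls well short of $k$ near neighbors, and Count detects this. Otherwise the members lie within about $1/\sqrt2$ of their centroid, which restricts where their near neighbors can be.

Fix a small constant $\eta=\eta(c)>0$, and let $L=L(\eta)$ be given by Lemma 3. Put $s_0=\sqrt{1/2+5\eta}$. Let $t_0=2^L+k^{1/3}$ in range II and $t_0=2^L+n^{1/3}$ in range III.

**Algorithm 1: ApproxMode (one run).**

1. Draw fresh hubs and read them. If some $x$ has $\tilde D(x,z)\le c^2+\tau$ for more than $2\ell$ hubs $z$, read one such $x$.
2. Let $R$ be the set of points $x$ having a hub $z_x$ with $\tilde D(x,z_x)\le1+\tau$. Fix one such hub for each $x$.
3. Repeat the following round until the run halts.
   - **(a)** Group $R$ by the hub $z_x$. Choose a power of two $t$ such that the groups with size in $[t,2t)$ hold at least $|R|/(1+\log_2n)$ points. Take a *block* of $t$ points from each such group. Let $S$ be the union of the blocks.
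   - **(b)** Suppose $t\le t_0$. In range II, read all of $S$. In range III, call Prune on $S$ with anchors $z_x$, $\lambda=1/\sqrt2$ and $h=2\ell t/\eta$. Delete $S$ from $R$ and end the round.
   - **(c)** Otherwise, Split the blocks into cells of a common size $4g$. Call Count on $S$ with error $g$ and margin $\eta$. Delete every $x\in S$ with $\hat N(x)\le k-g$.
   - **(d)** In each cell, read $\ell^2$ independent uniform members, and let $\hat p$ be their mean. Call a member $x$ *central* if the estimate of $|x-\hat p|^2$ is at most $1/2+4\eta$.
   - **(e)** In range II, call Prune on the set of all central points, with anchors $\hat p$, $\lambda=1$ and $h=8k/\eta$, and delete these points. In range III, apply the shell test to each cell.

**The shell test.** Let $\rho(y)$ be the estimate of $|y-\hat p|$, and put
$$I=\{y\in\mathcal X:\rho(y)\le1.1\},\qquad M=\{y\in\mathcal X:1.1<\rho(y)\le1+s_0+\eta\}.$$
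If $|I|+|M|/2>k$, do nothing. Otherwise, probe each central $x$ against $\ell$ random points of $M$. Delete $x$ if $M$ is empty or at most $0.4\ell$ of these probes are at most $1+\tau$.

**Lemma 1.** *W.h.p., if Step 1 does not halt the run, then $x^\star\in R$ after Step 2, and every $x\in\mathcal X$ satisfies*
$$N(x,c^2)\le8k,\qquad\#\{\text{hubs not far from }x\}\le2\ell.\tag{2}$$

*Proof.* If $\ell\ge k$, every point is read and the run halts. Otherwise let $Y_x=\{y:\tilde D(x,y)\le c^2+\tau\}$. By Chernoff bounds, w.h.p. $Y_x$ contains at most $2\ell$ hubs whenever $|Y_x|\le k$, and more than $2\ell$ hubs whenever $|Y_x|>8k$. So Step 1 halts if any $Y_x$ contains more than $2\ell$ hubs, and otherwise (2) holds. Some hub is near $x^\star$, so $x^\star\in R$. ∎

### B. Prune, Split and Count

Prune is given a set $S$ in which each $x$ has an *anchor* $a_x$. This is a known convex combination of read points with $|x-a_x|\le2$. It uses the anchors to prove that most pairs are not near, without probing those pairs.

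**Lemma 2 (Prune).** *Assume (2). Let $\lambda\in[0,1]$ and $\kappa\in(0,1)$ be constants with $(1-\kappa)c^2>1$. Suppose $h\ge1$ and every $T\subseteq S$ with $|T|\ge h$ satisfies*
$$\mathrm{Var}_{x\in T}(x-\lambda a_x)\le\kappa^2\,\mathrm{Var}_{x\in T}(x).\tag{3}$$
*Then with $\widetilde O(n|S|/h+nh+k|S|)$ probes we can, w.h.p., either halt the run or certify that $x^\star\notin S$.*

Split chooses a uniform member $w$ of a block, sorts the block by $\tilde D(\cdot,w)$, and cuts it into equal halves. It repeats this in each half, to depth $L$. It returns the cells at a uniformly random level in $\{0,\dots,L-1\}$, using the same level for all blocks. This takes at most $L|S|$ probes.

A cell $C$ with centroid $p$ and variance $s^2$ is *regular* if, for every $y\in\mathbb R^m$ with $|y-p|\le3$, all but a fraction $\eta$ of the $x\in C$ satisfy
$$\big|D(x,y)-s^2-|y-p|^2\big|\le\eta.\tag{4}$$

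**Lemma 3 (Split).** *There is $L=L(\eta)$ such that, whenever $t\ge2^L$, the expected fraction of irregular cells is at most $1/4$.*

**Lemma 4 (Count).** *Fix a margin $\varepsilon>0$. For $S\subseteq\mathcal X$ and $0<g\le n$, with $\widetilde O(n^2/g^2+n|S|/g)$ probes we can compute numbers that w.h.p. satisfy*
$$N(x,1)-g\le\hat N(x)\le N(x,1+\varepsilon)+g\qquad(x\in S).$$

These lemmas are proved in Appendices A–C.

## IV. Query Complexity of Algorithm 1

**Theorem 1.** *Fix $c>1$ with $c\notin\{\varphi,\gamma,2\}$. For every dataset, in any dimension, and every $1\le k<n$, a $c$-approximate mode can be found with probability at least $1-\delta$ using $\widetilde O(\nu F_c(n,k))$ queries. The algorithm does not need to know $r^\star$.*

*Proof.* Only ranges II and III remain. We work on the w.h.p. events above and suppose the run has not yet halted.

In Step (d), the bounded differences inequality gives $|\hat p-p|=o(1)$ w.h.p. Also, w.h.p. at most a fraction $\eta$ of each cell is good, since otherwise a good point would have been read. Every central point satisfies $|x-\hat p|\le s_0$.

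*The calls to Prune are valid.* In Step (e), $c$ is in range II. Let $|T|\ge8k/\eta$. By (2), at most a fraction $\eta$ of the ordered pairs in $T$ are not far. Hence
$$\mathrm{Var}_T(x)\ge(1-\eta)c^2/2,\qquad\mathrm{Var}_T(x-a_x)\le s_0^2.$$
So (3) holds with $\kappa=1/c+O(\eta)$. Then $(1-\kappa)c^2=c^2-c-O(\eta)$, which exceeds $1$ because $c>\varphi$.

In Step (b), $c$ is in range III. Let $|T|\ge2\ell t/\eta$. Each hub has at most one block. So by (2), for each $x$ at most $2\ell t\le\eta|T|$ points $x'\in T$ have $z_{x'}$ not far from $x$. Therefore
$$\Gamma:=\operatorname{avg}_{x,x'\in T}D(x,z_{x'})\ge(1-\eta)c^2\ge\gamma^2(1+2\tau).$$
Let $A=\mathrm{Var}_T(x)$ and $B=\mathrm{Var}_T(z_x)$. Let $V=\operatorname{avg}_T\langle x-\bar x,z_x-\bar z\rangle$, where bars denote centroids. Then
$$\Gamma\ge A+B,\qquad\Gamma-2V=\operatorname{avg}_TD(x,z_x)\le1+2\tau.$$
Since $1-\gamma^{-2}=1/\sqrt2$, we obtain $2V\ge\Gamma/\sqrt2\ge(A+B)/\sqrt2$. Thus
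$$\mathrm{Var}_T(x-z_x/\sqrt2)=A+B/2-\sqrt2\,V\le A/2.$$
So (3) holds with $\kappa=1/\sqrt2$, and $(1-\kappa)c^2=c^2/\gamma^2>1$.

*The point $x^\star$ is never deleted.* Reading $x^\star$ halts the run, and Lemma 2 covers the calls to Prune. Step (c) keeps $x^\star$ because $\hat N(x^\star)>k-g$. In the shell test, all near neighbors of a central point lie in $I\cup M$. If $x^\star$ is central and $|I|+|M|/2\le k$, then more than half of $M$ is near $x^\star$. So w.h.p. it is kept.

*Every regular cell loses at least half its members.* Let $C$ be regular. Taking $y=p$ in (4), all but a fraction $\eta$ of its members satisfy
$$\big||x-p|^2-s^2\big|\le\eta.\tag{5}$$

Suppose first that $s^2>1/2+2\eta$. We have $s^2\le1+2\tau$, because $C$ lies in a ball of that squared radius about its hub. Let $x$ satisfy (5), and apply (4) with $y=x$. All but a fraction $\eta$ of the $x'\in C$ then satisfy
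$$1+2\eta<D(x,x')\le2+3\eta<c^2.$$
If $x$ is not good, it follows that $N(x,1+\eta)\le k-|C|/2=k-2g$. So Step (c) deletes $x$. This covers a fraction $1-2\eta$ of $C$.

Now suppose that $s^2\le1/2+2\eta$. Every $x$ satisfying (5) is central, so in range II it is deleted. In range III, no point of $I$ is far from a central point, since $1.1+1/\sqrt2<\gamma$. For each $y\in M$, (4) shows that all but a fraction $\eta$ of the $x\in C$ satisfy
$$1.1<D(x,y)\le\tfrac12+\big(1+\tfrac1{\sqrt2}\big)^2+O(\eta)=\gamma^2+O(\eta)<c^2.\tag{6}$$
By Markov's inequality, all but a fraction $4\eta$ of $C$ satisfy (6) for at least three quarters of $M$. Take such an $x$ that is also central and not good; these form a fraction at least $1-6\eta$ of $C$. Then
$$k\ge N(x,c^2)\ge|I|+3|M|/4,$$
so the test is carried out. At most a quarter of $M$ has $\tilde D(x,y)\le1+\tau$, so w.h.p. $x$ is deleted.

*Number of rounds.* If $t\le t_0$, all of $S$ is deleted. Otherwise, by Lemma 3, with probability at least $1/2$ at least half the cells are regular, and then a quarter of $S$ is deleted. Also $|S|=\Omega(|R|/\log n)$. So w.h.p. $O(\ell^2)$ rounds would empty $R$. Since $x^\star$ stays in $R$, the run halts before then.

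*Cost of a round.* We have $|S|\le Ht=\widetilde O(nt/k)$ and $|S|\le n$.

- Step (b) takes $n|S|=\widetilde O(n^2/k^{2/3})$ probes in range II. In range III it takes $\widetilde O(n^2/k+nt_0)$, by Lemma 2.
- In Step (c), $g=\Theta(t)$ and $t>t_0$. So the cost is $\widetilde O(n^2/t_0^2+n^2/k)$.
- Step (d) reads at most $2^LH\ell^2$ points, at cost $\widetilde O(n^2/k)$.
- Step (e) takes $\widetilde O(n^2/k+nk)$ probes in range II, and at most $\ell n$ in range III.

Substituting $t_0$ gives $\widetilde O(F_c(n,k))$ probes in both ranges. ∎

**Theorem 2.** *Fix $c>1$ and let $1\le g<k$. With probability at least $1-\delta$, $\widetilde O(\nu n^2/g)$ queries suffice to find $x\in\mathcal X$ with $r_{k-g}(x)\le c\,r^\star$.*

*Proof.* In each run, apply Lemma 4 to $S=\mathcal X$ with error $g/2$, and output a maximizer $x$ of $\hat N$. For the correct guess, $N(x,1+\varepsilon)\ge N(x^\star,1)-g>k-g$. Compare the outputs of the runs by their estimated $r_{k-g}$, and take $\varepsilon$ small. ∎

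## V. Lower Bounds on Query Complexity

**Theorem 3.** *Fix $c$ in one of the four ranges, and let $k\le n/4$ and $m\ge n$. Suppose an algorithm, on every dataset with $r^\star=1$, returns a $c$-approximate mode within $Q$ queries with probability at least $2/3$.*

1. *Even if the oracle is exact, $Q=\Omega(F_c(n,k)/\log n)$.*
2. *With Gaussian noise of variance $\sigma^2$, $Q=\Omega(\nu F_c(n,k))$ in ranges I and IV.*
3. *In range I with Gaussian noise, the relaxed task of Theorem 2 needs $Q=\Omega(\nu n^2/g)$ whenever $1\le g<k/2$.*

Only the ratio $\sigma/(r^\star)^2$ matters, so the datasets below can be scaled down to meet the normalization of [1]. We use two lemmas, proved in Appendix D.

**Lemma 5.** *Let $\mathcal X_0,\dots,\mathcal X_J$ be datasets on the same index set. Suppose that for each pair, $D$ differs from its value in $\mathcal X_0$ in at most one $\mathcal X_j$, and by $O(1)$. Suppose each index is a correct answer for at most half of $\mathcal X_1,\dots,\mathcal X_J$. Then success probability $2/3$ on each of these needs $\Omega((1+\sigma^2)J)$ queries, under Gaussian noise of variance $\sigma^2\ge0$.*

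**Lemma 6.** *Give each of $n'$ items an independent uniform label in $\{1,\dots,T\}$, where $T\ge8$. Under $P_j$, items are independently active with probability $1/2+\theta$ if their label is $j$, and $1/2$ otherwise, where $0<\theta\le1/4$. A query asks whether an item is active with a given label, or whether two distinct items are active with the same label. Outputting $j$ with probability at least $0.6$ under every $P_j$ needs $\Omega(T^2/\theta^2)$ queries.*

*Proof of Theorem 3.* We may assume $n$ is large. Below, all vectors $e_\bullet$ and $f_\bullet$ with different names are orthonormal. Any $n$ points embed isometrically in $\mathbb R^n$. If a construction has fewer than $n$ points, we pad it with points of norm $20$ in fresh orthogonal directions.

*(i) $\Omega(\nu n^2/(g+1))$ for $c<\varphi$ and $0\le g<k/2$.* Take $\lfloor n/(2(k-g))\rfloor$ groups of $k-g$ points. The point $x$ of group $a$ is $\sqrt{\varphi/2}\,e_a+e_x/\sqrt2$. Add $\lfloor n/(2(g+1))\rfloor$ clusters, where cluster $b$ consists of $g+1$ copies of $\varphi e_b/\sqrt2$. Distances are $1$ within a group, $0$ within a cluster, and $\varphi$ for all other pairs of these points.

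For each pair $(x,b)$, form an alternative by moving cluster $b$ to $\varphi e_x/\sqrt2$. Only the distances from $x$ to this cluster change. Their squares become $\varphi/2+(\varphi-1)^2/2=1$. Now $r^\star=r_k(x)=1$. No point outside $x$ and cluster $b$ has $k-g$ neighbors at distance less than $\varphi$. Lemma 5 applies with $J=\Omega(n^2/(g+1))$.

*(ii) $\Omega(nk)$ for $c<\gamma$.* Take $\lfloor n/2k\rfloor$ groups. Group $a$ has $k$ points $10e_a+e_x/\sqrt2$ and $k$ points $10e_a+(1+1/\sqrt2)e_y$. For $x,y$ of the two kinds in the same group, form an alternative by replacing $e_y$ with $e_x$. This changes $|x-y|$ from $\gamma$ to $1$ and changes nothing else. Then $r^\star=1$, and only $x$ or $y$ can be correct. Lemma 5 applies with $J=\Omega(nk)$.

*(iii) $\Omega(\nu n^2/k)$ for every $c$.* Take $\lfloor n/2k\rfloor$ groups of $k$ points $ce_a+e_x/\sqrt2$. Let each remaining point be $cf_y+e_y/\sqrt2$. The alternative $(y,a)$ replaces $f_y$ with $e_a$, which changes only the distances from $y$ to group $a$. Then $r^\star=1$, and only $y$ and the members of group $a$ are correct. Lemma 5 applies with $J=\Omega(n^2/k)$.

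The last two constructions use Lemma 6 with
$$n'=\lfloor n/2\rfloor,\qquad E=n'/(2T),\qquad\theta=A\sqrt{(\log n)/E},\qquad k_0=\lceil(1+\theta)E\rceil,$$
where $A$ is a large constant. In both we will have $E/\log n\to\infty$ and $2E<k$. Call the active items with label $i$ *class $i$*. Under $P_j$, class $j$ has expected size $(1+2\theta)E$, and the others have expected size $E$. By Chernoff bounds, with probability at least $0.99$,
$$k_0\le|\text{class }j|\le2E,\qquad|\text{class }i|\le k_0-\sqrt E\quad(i\ne j).\tag{7}$$
The lower bound in Lemma 6 becomes $\Omega(nT/\log n)$.

*(iv) $\Omega(n^{4/3}/\log n)$ for $c<2$.* If $k\le2n^{2/3}$, this follows from (iii). Otherwise let $T=\lfloor n^{1/3}/2\rfloor$. Then $E=(1/2+o(1))n^{2/3}$, so $T\le\sqrt E$. Take $k-k_0$ copies of the origin and the $T$ points $e_i$. Place class $i$ at $2e_i$, and each inactive item $y$ at $2f_y$. Every distance is fixed or is determined by one query of Lemma 6.

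Assume (7). Then $r_k(e_j)=1$. For the other points, count the neighbors at distance less than $2$:

- a copy of the origin has $k-k_0-1+T<k$;
- an item has at most $2E<k$;
- a point $e_i$ with $i\ne j$ has $k-k_0+T-1+|\text{class }i|<k$.

So $e_j$ is the only correct answer, and the algorithm identifies $j$ with probability greater than $0.6$.

*(v) $\Omega(n^2k^{-2/3}/\log n)$ for $c<\gamma$.* If $k\le\log^2n$, this follows from (iii). Otherwise take $G=\lfloor n/4k\rfloor$ groups, each owning $t=\lfloor k^{1/3}/2\rfloor$ labels. Then $T=Gt$ and $E=\Theta(k^{2/3})$, with $t\le\sqrt E$. Put $\rho=\gamma/\sqrt2$.

Group $a$ has $k-k_0$ copies of $\rho e_a$, and the point $x_i=\rho(e_a+f_i)/\sqrt2$ for each of its labels $i$. Place class $i$ at $\rho f_i$, and each inactive item at norm $\rho$ in a fresh direction.

The point $x_i$ is at squared distance $\gamma^2(1-1/\sqrt2)=1$ from $\rho e_a$ and from class $i$. Two points $x_i$ in the same group are at distance $\rho\in(1,\gamma)$. All other pairs of these points coincide or are at distance $\gamma$. The count in (iv), with $t$ in place of $T$ and $\gamma$ in place of $2$, shows that $r^\star=1$ and that $x_j$ is the only correct answer. Finally, $nT=\Omega(n^2k^{-2/3})$.

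Construction (i) gives range I and part 3. Constructions (ii) and (v) give range II, (iii) and (iv) give range III, and (iii) gives range IV. ∎

In construction (i) with $g=0$, replace every distance larger than $1$ by $2$. The result is still a metric. So in general metric spaces every $c<2$ needs $\Omega(n^2)$ queries, and the savings in ranges II and III are due to Euclidean geometry.

We have not determined the complexity at the three threshold values, or whether the factor $\nu$ is necessary in ranges II and III when $\nu$ is large.

## Appendix A: Proof of Lemma 2

Choose a constant $\beta>0$ with $(1-\kappa)(1-\beta)c^2\ge1+4\beta$, and put $u_x=x-\lambda a_x$. For each $y\in\mathcal X$ we maintain a list $T_y\subseteq S$ containing every point of $S$ near $y$. Initially it consists of the $x$ whose estimate of $|a_x-y|^2$ is at most $10$. Its members satisfy $|a_x-y|\le4$ and $|x-y|\le6$. So both $x$ and $u_x$ range over sets of bounded diameter.

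In one iteration, sample each point of $S$ independently with probability $\min\{1,\ell/h\}$, and read the sample. The same sample serves every $y$. If it meets $T_y$, let $\hat x$ and $\hat u$ be the means of $x$ and $u_x$ over the sampled members of $T_y$. For $x\in T_y$, define
$$\Lambda(x,y)=D(x,y)-\big|\kappa^{-1/2}(u_x-\hat u)+\kappa^{1/2}(\hat x-y)\big|^2\le D(x,y).$$

The vector inside the norm is $\kappa^{-1/2}x-\kappa^{1/2}y$ plus a combination of read points. Its coefficients sum to zero and have bounded absolute sum. When its squared norm is expanded by (1), the term of the pair $(x,y)$ is exactly $D(x,y)$, and it cancels. Every remaining pair contains a read point. So $\Lambda(x,y)$ is known to within $O(\tau)$ without probing $(x,y)$.

Remove $x$ from $T_y$ if the estimate of $\Lambda(x,y)$ exceeds $1+\beta$. No near pair is removed.

Call $y$ *unfinished* if $|T_y|\ge h$ and at least a fraction $1-\beta$ of $T_y$ is far from $y$. For such $y$, w.h.p. the sample contains all of $T_y$ or at least $\ell/2$ of its members. Given its size, this subsample is uniform. So $\hat x$ and $\hat u$ have mean squared error $O(1/\ell)$ as estimates of the centroids $\bar x$ and $\bar u$ over $T_y$. With probability at least $1/2$, both errors are $o(1)$. In that case (3) gives
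$$\begin{aligned}\operatorname{avg}_{x\in T_y}\big|\kappa^{-1/2}(u_x-\hat u)+\kappa^{1/2}(\hat x-y)\big|^2&=\kappa^{-1}\mathrm{Var}(u_x)+\kappa|\bar x-y|^2+o(1)\\&\le\kappa\big(\mathrm{Var}(x)+|\bar x-y|^2\big)+o(1)\\&=\kappa\operatorname{avg}_{x\in T_y}D(x,y)+o(1).\end{aligned}$$
The average of $\Lambda$ is therefore at least $(1-\kappa)(1-\beta)c^2-o(1)\ge1+3\beta$. Since $\Lambda\le36$, at least a fraction $\beta/36$ of $T_y$ has $\Lambda>1+2\beta$ and is removed.

W.h.p., then, each $y$ fails to be unfinished at some time within $O(\ell)$ iterations. Lists only shrink, so at the end
$$|T_y|\le h+\beta^{-1}\#\{x\in S:D(x,y)\le c^2\}.$$
By (2), $\sum_y|T_y|\le nh+8k|S|/\beta$.

Probe all pairs $(x,y)$ with $x\in T_y$. If some $x\in S$ has more than $k$ of these probes at most $1+\tau$, reading $x$ halts the run. Otherwise $N(x,1)\le k$ for all $x\in S$, so $x^\star\notin S$. Reading the samples costs $\widetilde O(n|S|/h+n)$ probes. ∎

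## Appendix B: Proof of Lemma 3

Put the origin at the hub of the block, so that $|x|^2\le2$ on the block. Let $\Phi(x)=(x,|x|^2)$, whose variance on the block is at most $6$. Note that $D(x,w)$ is an affine function of $\Phi(x)$, with gradient $(-2w,1)$ of norm at most $3$.

Consider a cell $C$ split by $w$. Let $\mu$ be a median of $\tilde D(\cdot,w)$ on $C$, and put $\omega=\operatorname{avg}_{x\in C}|D(x,w)-\mu|$. The means of $D(\cdot,w)$ on the two halves differ by at least $2\omega-4\tau$. So the centroids of $\Phi$ on the halves are at least $(2\omega-4\tau)/3$ apart. The average variance of $\Phi$ on the halves is thus smaller than its variance on $C$ by at least $(\omega-2\tau)_+^2/9$.

Sum this over the $L$ levels. For a uniform cell at a uniform level we get $\mathbb E(\omega-2\tau)_+^2\le54/L$. Since $|D(x,w)-\mu|\le9$ and $w$ is uniform in $C$, the quantity
$$W(C)=\operatorname{avg}_{w\in C}\mathrm{Var}_{x\in C}D(x,w)$$
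satisfies $\mathbb E\,W\le9\,\mathbb E\,\omega=O(\tau+L^{-1/2})$.

Let $\Sigma$ be the covariance operator of $C$. Expanding $D(x,w)$ about $p$ and using $\operatorname{avg}_w(w-p)=0$ gives
$$W=\operatorname{avg}_x\big(|x-p|^2-s^2\big)^2+4\|\Sigma\|_F^2.$$
For any $y$,
$$D(x,y)-s^2-|y-p|^2=\big(|x-p|^2-s^2\big)-2\langle x-p,y-p\rangle.$$
If $|y-p|\le3$, the mean square of this over $x\in C$ is at most $2W+72\|\Sigma\|_F\le2W+36\sqrt W$. By Chebyshev's inequality, $C$ is regular whenever $2W+36\sqrt W\le\eta^3$. For large $L$ and small $\tau$, Markov's inequality shows that this fails with probability at most $1/4$. ∎

## Appendix C: Proof of Lemma 4

Apply the exponential entrywise to get $K=e^{-D}$ and $\tilde K=e^{-\tilde D}$. The Gaussian kernel matrix $K$ is positive semidefinite with unit diagonal, and $|K-\tilde K|\le\tau$.

**Claim.** *For $Y\subseteq\mathcal X$ and $b>0$, with $\widetilde O((|S|+|Y|)|Y|/b)$ probes we can w.h.p. find a matrix $\hat K$ on $S\times Y$ in which each row has at most $b$ entries with $|\hat K-\tilde K|>3\tau$.*

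*Proof.* Assume $b<|Y|$, since otherwise there is nothing to do. Let $\mathcal G$ be the set of Gram matrices of unit vectors indexed by $S\cup Y$. By the Johnson–Lindenstrauss lemma [17], any $n$ unit vectors can be mapped into dimension $O(\tau^{-2}\log n)$ while changing all inner products, including squared norms, by at most $\tau/2$. Round the images to a $\tau/10$-net of the ball of radius $2$. This gives an entrywise $\tau$-cover of $\mathcal G$ with $\exp(\widetilde O(|S|+|Y|))$ elements.

Let $S'$ be the set of rows not yet accepted, initially $S$. Probe $\widetilde O((|S|+|Y|)|Y|/b)$ uniform entries of $S'\times Y$. By a union bound, w.h.p. every element of the cover that is within $2\tau$ of $\tilde K$ on the sample is within $2\tau$ on all but a fraction $b/(8|Y|)$ of $S'\times Y$.

Choose any matrix in $\mathcal G$ that is within $\tau$ of $\tilde K$ on the sample; $K$ is one such matrix. Comparing with the cover, it has error above $3\tau$ on at most a fraction $b/(8|Y|)$ of the entries. So at least half the rows of $S'$ have at most $b/4$ such errors.

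Test each row on $O(\ell|Y|/b)$ fresh random entries. W.h.p. we can accept every row with at most $b/4$ errors, and no row with more than $b$. After $O(\log n)$ repetitions all rows are accepted. ∎

If $g\le\ell^2$, probe all of $S\times\mathcal X$ and count the entries at most $1+\tau$. Otherwise, define
$$\psi(u)=\frac1{1+e^{-(u-u_0)/(3\tau)}},\qquad u_0=\tfrac12\big(e^{-1}+e^{-1-\varepsilon}\big).$$
Fix $x\in S$. Put $f(y)=\psi(\tilde K(x,y))$, $v(y)=\min\{f(y),1-f(y)\}$ and $V=\sum_yv(y)$. We have $f\ge1-1/n$ when $D\le1$, and $f\le1/n$ when $D>1+\varepsilon$. Since also $v\le f\le1-v$,
$$N(x,1)+V-2\le\sum_yf(y)\le N(x,1+\varepsilon)-V+2.\tag{8}$$
Changing $u$ by at most $3\tau$ changes each of $\psi$ and $1-\psi$ by a factor at most $e$. So an error of at most $3\tau$ in $\tilde K(x,y)$ changes $f(y)$ by at most $2v(y)$.

Let $J=\lfloor\log_2(g/\ell^2)\rfloor$ and $Y_0=\mathcal X$. For $j=0,\dots,J-1$ in turn, apply the Claim to $Y_j$ with $b_j=g^2/(4^j\ell^4)$, and set $f_j=\psi(\hat K(x,\cdot))$. Then form $Y_{j+1}$ by keeping each point of $Y_j$ independently with probability $1/2$. Finally probe all of $S\times Y_J$, and set $f_J=f$. The sets $Y_j$ are shared by all $x\in S$. Output
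$$\hat N(x)=\sum_{y\in Y_0}f_0(y)+\sum_{j=1}^J2^j\sum_{y\in Y_j}\big(f_j(y)-f_{j-1}(y)\big).$$

With $\Delta_j=f_j-f$, rearranging gives
$$\hat N(x)-\sum_yf(y)=\sum_{j<J}2^j\sum_{y\in Y_j}\big(1-2\cdot\mathbf 1\{y\in Y_{j+1}\}\big)\Delta_j(y).$$
Given the past, the signs at level $j$ are independent and uniform. By a Chernoff bound, w.h.p. $\sum_{Y_j}v\le2^{1-j}V+\ell$. Hence
$$\sum_{Y_j}\Delta_j^2\le b_j+4\sum_{Y_j}v^2\le b_j+2^{2-j}V+2\ell.$$
By Hoeffding's inequality, w.h.p. the signed sum at level $j$ has absolute value at most $(\ell\sum_{Y_j}\Delta_j^2)^{1/2}$. The total error is therefore at most
$$Jg\ell^{-3/2}+O\big(\sqrt{\ell2^JV}+\ell2^J\big)\le V+g\ell^{-1/2}+O(\ell2^J)\le V+g-2.$$
Together with (8), this proves the required bounds on $\hat N(x)$.

W.h.p. $|Y_j|=O(n2^{-j})$. So level $j<J$ costs $\widetilde O(n^2/g^2+n|S|2^j/g^2)$ probes, and the last level costs $O(n|S|2^{-J})$. Since $g/(2\ell^2)\le2^J\le g$, the total is $\widetilde O(n^2/g^2+n|S|/g)$. ∎

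## Appendix D: Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Truncate the algorithm at $Q$ queries. Let $P_j$ be the law of its transcript and output on $\mathcal X_j$. Under $P_0$, the probability of giving an answer correct for $\mathcal X_j$, averaged over $j\ge1$, is at most $1/2$. So the average total variation distance between $P_0$ and $P_j$ is at least $1/6$.

Couple the runs until a changed pair is queried. This bounds the average distance by $Q/J$, so $Q\ge J/6$. If $\sigma>0$, the chain rule also bounds the average of $\mathrm{KL}(P_0\|P_j)$ by $O(Q/(J\sigma^2))$. Pinsker's inequality then gives $Q=\Omega(\sigma^2J)$. ∎

*Proof of Lemma 6.* We use a stronger oracle. It reports whether an item has a given label, or whether two items have the same label, regardless of activity. It also *exposes* an item, revealing its label and activity, after any positive answer involving it or after its $\lfloor T/4\rfloor$-th query. This oracle can simulate the original one.

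Let $P_0$ be the law under which every item is active with probability $1/2$. Under $P_0$, condition on the transcript and on the labels of all items except one unexposed item. The label of that item is uniform on a set of at least $3T/4$ values, since each of its earlier queries excludes at most one value. So a query involving an unexposed item is positive with probability at most $4/(3T)$. At most $2Q/\lfloor T/4\rfloor$ items are exposed by reaching their query limit. The expected number of items exposed in $Q$ queries is therefore $O(Q/T)$.

The labels have the same law under $P_0$ and $P_j$. Given the labels, the transcript is generated by revealing the independent activity bits of exposed items. The chain rule gives, for the laws of the transcripts,
$$\mathrm{KL}(P_0\|P_j)\le O(\theta^2)\,\mathbb E_0\big[\#\{\text{exposed items with label }j\}\big].$$
The average over $j$ is $O(Q\theta^2/T^2)$. Under $P_0$, the average probability of outputting $j$ is at most $1/8$, while under $P_j$ it is at least $0.6$. Pinsker's inequality yields $Q=\Omega(T^2/\theta^2)$. ∎
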